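# One-inclusion Hypergraph Density by a Single Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simon and Szörényi proved that, for a non-empty family of functions on finitely many points with finitely many ordered labels, the density of the one-inclusion hypergraph is at most the pseudo-dimension and at most the graph-dimension. We give a half-page proof of their theorem, including its sharper form for the GP-dimension. The proof passes once through the coordinates and, on each axis-parallel line, moves only the lowest point to level 0. It uses neither their double induction nor the linear algebra behind the recent bound in terms of the DS-dimension.

*Key words:* one-inclusion hypergraph, shifting, pseudo-dimension, graph-dimension, GP-dimension

## 1. Introduction

Haussler, Littlestone, and Warmuth [8] reduced the problem of predicting a binary label to a question about the density of the one-inclusion graph, and bounded this density by the VC-dimension. Haussler [7] later derived the same bound by shifting, a technique of Alon [1] and Frankl [5]. He pushes the family downwards without losing edges or raising the dimension, until the edges are easy to count.

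Rubinstein, Bartlett, and Rubinstein [12] tried to extend this argument to multi-valued functions by packing all points of each axis-parallel line at its bottom. Simon and Szörényi [14] noticed that such packing can raise the pseudo-dimension, and the corrigendum [13] recovers a slightly weakened bound. We know of two proofs of the full result:

- Simon and Szörényi [14] bound the density by the GP-dimension of Haussler and Long [9] and by its mirror image, and hence by the pseudo-dimension and the graph-dimension. They use a double induction with two auxiliary families, and compare three edge sets by a case analysis.
- Pabbaraju [11] bounds the density by the DS-dimension. This is a stronger theorem (see Section B). Its proof applies a dimension count to the spanning lemma of Hanneke, Meng, Moran, and Shaeiri [6], which in turn needs polynomial interpolation, an induction on the number of coordinates, and a triangular basis obtained by peeling.

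In this note, we show that shifting does prove the theorem of [14], provided that one shifts less: *only the lowest point of each line is moved*. After this has been done once in each direction, two observations finish the proof:

- No edges have been lost.
- The non-zero coordinates of each resulting point form a set that the original family GP-shatters.

Each observation takes one paragraph, and no outside result is used. We do not reprove the stronger theorem of [11].

The plan of the proof is Haussler's, and for binary families our operator is the usual shift. In that case it is known that one pass suffices [10]. The use of the graph $G_F$ and of the GP-dimension as intermediaries comes from [14]. Counting edges through occupied lines appears in [11], and Brukhim et al. [2] use the same edge count together with the full shift. Our operator is a product of two-level shifts, which are among the push-downs studied by Chepoi and Maat [3]. The contribution here is the choice of this operator and the observation that it fits GP-shattering. We know of no earlier proof of the density bound along these lines.

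## 2. Definitions, Notations, and Observations

We write $[k]=\{0,1,\dots,k\}$ and fix $R=[k_1]\times\cdots\times[k_n]$. A family of functions on $n$ points is identified with a non-empty set $F\subseteq R$. The *support* of $x\in R$ is $\mathrm{supp}(x)=\{i \mid x_i>0\}$. An *$i$-line* is a maximal subset of $R$ whose points agree outside coordinate $i$. The points of an $i$-line are ordered by their $i$-th coordinate, called their *level*.

**Definition 2.1.** *Let X be one of the five types in the table below. The set $F$* X-shatters *$I\subseteq\{1,\dots,n\}$ at levels $(t_i)_{i\in I}$ if, for each $b\in\{0,1\}^I$, some $f\in F$ satisfies the listed condition for all $i\in I$. The largest size of a set that $F$ X-shatters at some levels is denoted by $\text{X-dim}(F)$.*

| X | if $b_i=1$ | if $b_i=0$ |
|---|---|---|
| P | $f_i\ge t_i$ | $f_i<t_i$ |
| G | $f_i=t_i$ | $f_i\ne t_i$ |
| G′ | $f_i\ne t_i$ | $f_i=t_i$ |
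| GP | $f_i=t_i$ | $f_i<t_i$ |
| GP′ | $f_i>t_i$ | $f_i=t_i$ |

Types P and G give the pseudo-dimension and the graph-dimension. The GP-conditions imply the P- and G-conditions at the same levels. The GP′-conditions imply the G′-conditions at the same levels and the P-conditions at levels $t_i+1$. Hence

$$\text{GP-dim}(F)\le\min\{\text{P-dim}(F),\,\text{G-dim}(F)\},\qquad \text{GP}'\text{-dim}(F)\le\min\{\text{P-dim}(F),\,\text{G}'\text{-dim}(F)\}. \tag{1}$$

**Definition 2.2.** *The* one-inclusion hypergraph *$H_F$ has node set $F$, and has the hyperedge $F\cap L$ for each line $L$ with $|F\cap L|\ge2$. The graph $G_F=(F,E_F)$ joins every two points of $F$ that are consecutive among the points of $F$ on some line. The* density *of either is its number of (hyper-)edges divided by $|F|$.*

A line containing $m\ge1$ points of $F$ carries $m-1$ edges of $G_F$. It carries one hyperedge if $m\ge 2$, and none otherwise. Thus

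$$\mathrm{density}(H_F)\le\mathrm{density}(G_F), \tag{2}$$

and, if $\ell_i(F)$ denotes the number of $i$-lines that meet $F$,

$$|E_F|=\sum_{i=1}^n\bigl(|F|-\ell_i(F)\bigr). \tag{3}$$

## 3. Main Results

All the work is in the following lemma.

**Lemma 3.1.** *Every non-empty $F\subseteq R$ satisfies $\mathrm{density}(G_F)\le\text{GP-dim}(F)$.*

**Proof** For $A\subseteq R$, define $T_j(A)$ as follows: on each $j$-line that meets $A$, move the lowest point of $A$ to level $0$, and leave the other points where they are. No two points collide, so $|T_j(A)|=|A|$. Put

$$F_0=F,\qquad F_j=T_j(F_{j-1})\quad(1\le j\le n),\qquad D=F_n .$$

We shall check two facts.

- **(a)** $|E_F|\le|E_D|$.
- **(b)** For each $x\in D$, the set $F$ GP-shatters $\mathrm{supp}(x)$ at the levels $x_i$.

They imply the lemma. Indeed, an edge of $G_D$ is determined by its upper end $x$ and its direction $i$, and necessarily $i\in\mathrm{supp}(x)$. Therefore

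$$|E_F|\;\le\;|E_D|\;\le\;\sum_{x\in D}|\mathrm{supp}(x)|\;\le\;\text{GP-dim}(F)\cdot|F| .$$

*Proof of (a).* By (3), it suffices to show that $T_j$ never increases the number of occupied $i$-lines. For $i=j$, the occupied lines do not change. For $i\ne j$, fix all coordinates other than $i$ and $j$, and view the resulting plane with the $j$-lines as columns and the $i$-lines as rows. Points stay in this plane and move only to row $0$, so no other row can become newly occupied. If row $0$ does become newly occupied, then the row that was the lowest occupied one is vacated, because each of its points was the lowest in its column. So the number of occupied rows does not increase in any plane.

*Proof of (b).* Fix $b\in\{0,1\}^{\mathrm{supp}(x)}$. Starting at $x\in F_n$, we walk back through $F_{n-1},\dots,F_0$. The step from $F_j$ to $F_{j-1}$ will change at most coordinate $j$, so it starts at a point $y\in F_j$ with $y_j=x_j$. The $j$-line through $y$ meets $F_{j-1}$; let $z$ be the lowest point of $F_{j-1}$ on it.

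- If $x_j=0$, go to $z$.
- If $x_j>0$, then $y$ is one of the points that $T_j$ left in place above $z$. Thus $y\in F_{j-1}$ and $z_j<x_j$. Stay at $y$ if $b_j=1$, and go to $z$ if $b_j=0$.

The walk ends at a point $f\in F$ such that, for each $j\in\mathrm{supp}(x)$, we have $f_j=x_j$ if $b_j=1$ and $f_j<x_j$ if $b_j=0$. ∎

**Corollary 3.2.** *Every non-empty $F\subseteq R$ satisfies $\mathrm{density}(G_F)\le\text{GP}'\text{-dim}(F)$.*

**Proof** The reflection $f\mapsto(k_1-f_1,\dots,k_n-f_n)$ preserves the graph up to isomorphism. It exchanges GP- and GP′-shattering, with $t_i$ replaced by $k_i-t_i$ and $b_i$ by $1-b_i$. Apply Lemma 3.1 to the image of $F$. ∎

Together with (1) and (2), these two bounds give the whole theorem of Simon and Szörényi [14, Corollary 3.3].

**Corollary 3.3.** *Every non-empty $F\subseteq[k_1]\times\cdots\times[k_n]$ satisfies*

$$\begin{aligned}\mathrm{density}(H_F)\le\mathrm{density}(G_F)&\le\min\{\text{GP-dim}(F),\,\text{GP}'\text{-dim}(F)\}\\ &\le\min\{\text{P-dim}(F),\,\text{G-dim}(F),\,\text{G}'\text{-dim}(F)\}.\end{aligned}$$

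The same sweep also yields the generalized Sauer lemma of Haussler and Long [9]. By (b), every point of $D$ has at most $d=\text{GP-dim}(F)$ non-zero coordinates, so $|F|=|D|\le\sum_{|I|\le d}\prod_{i\in I}k_i$.

## A. Shifting and GP-dimension

The two appendices give context and are not needed for the proof.

Our argument departs from [12] in both the operator and the dimension that is tracked. The counterexample of [14],

$$F=\{(0,0),(0,1),(1,1),(1,2)\},$$

shows that neither change would suffice alone. This set is a chain in the componentwise order, and its P-dimension and GP-dimension are both $1$.

- Packing every $2$-line at its bottom produces $\{0,1\}^2$. So the full shift can raise the GP-dimension too.
- Our operator produces $T_2(F)=\{(0,0),(0,1),(1,0),(1,2)\}$, which P-shatters $\{1,2\}$ at levels $(1,1)$. So it can raise the pseudo-dimension.

The GP-dimension of $T_2(F)$, however, is still $1$. The only candidate levels for GP-shattering $\{1,2\}$ are $(1,2)$, and they would require the absent point $(0,2)$.

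## B. DS-dimension and GP-dimension

We explain why [11] also implies Lemma 3.1. A *pseudo-cube* is a finite non-empty set $B$ of vectors in which every vector has, for each coordinate $i$, a neighbor in $B$ differing from it exactly at $i$. The *DS-dimension* of $F$ is the largest size of a set of coordinates on which the projection of $F$ contains a pseudo-cube [4, 2]. In our notation, Pabbaraju's theorem gives $\mathrm{density}(G_F)\le\text{DS-dim}(F)$.

It remains to see that $\text{DS-dim}(F)\le\text{GP-dim}(F)$. Let $B$ be a pseudo-cube in a projection of $F$, with its coordinates numbered $1,\dots,d$, and let $t$ be its lexicographically largest vector. Given $b\in\{0,1\}^d$, start at $t$ and, for $i=d,\dots,1$, move to a neighbor in direction $i$ whenever $b_i=0$. That neighbor agrees with $t$ before coordinate $i$ and differs from $t$ at $i$, so its $i$-th coordinate is less than $t_i$. The final vector realizes the pattern $b$. Hence $F$ GP-shatters these $d$ coordinates at levels $t$.
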